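# On the Loss Functions for which Multi-Label Classification Decomposes over Irreducible Label Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the subset 0/1 loss, the irreducible label factors of a distribution can be predicted separately, each from its own Markov boundary. We ask which other losses allow this. Among losses that penalize every wrong prediction and never penalize the correction of a label, we show that they are exactly the sums of nonnegative products over disjoint groups of predicted labels, taken with arbitrary real coefficients. Every other loss fails already on faithful distributions whose factors have at most two labels. It still fails if each factor solves an arbitrary $K$-class problem and the answers are combined by an arbitrary decoder, since the regret is then $\Omega(1/K)$. Among such losses that depend only on the number $d$ of wrong labels, those that decompose are the multiples of $1+\theta+\dots+\theta^{d-1}$ with $\theta\ge0$. This family contains the subset 0/1 loss and the Hamming loss, but not their sum once there are three labels.

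## 1. Introduction

In multi-label classification (MLC), a vector of binary labels $\mathbf Y\in\{0,1\}^n$ is predicted from a feature vector $\mathbf X$. What must be known about $p(\mathbf Y\mid\mathbf X)$ depends on the loss. The marginals suffice for the Hamming loss, whereas the subset 0/1 loss calls for the joint mode (Dembczyński et al., 2012).

Gasse et al. (2015) showed that the labels split uniquely into conditionally independent blocks, the irreducible label factors (ILFs). They identified these blocks and their Markov boundaries under the Composition property, and thereby reduced subset 0/1 loss minimization to one multi-class problem per block. They left other losses open. Later work identified the ILFs without Composition (Gasse & Aussem, 2016a) and used them to reduce the number of real parameters needed for F-measure maximization (Gasse & Aussem, 2016b). In the latter case the final decision is still made jointly, and indeed the F-measure couples the decisions even for independent labels (Lewis, 1995). Meanwhile, many losses between Hamming and subset 0/1 have been proposed (Hüllermeier et al., 2022). One question does not seem to have been raised: for exactly which losses do the ILFs split MLC into separate multi-class problems?

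We answer it for all regular losses, a class defined in Section 2.2 that includes the Hamming, subset 0/1, F-measure and Jaccard losses. We establish that: 1) for an explicit family, the sums of products, the regret is at most the sum of the regrets on the factors; 2) for every other loss, no fixed number of classes per factor yields optimal predictions, however the answers are combined; and 3) a loss that treats the labels symmetrically decomposes over all partitions as soon as it decomposes over one nontrivial partition.

The closest results we know of come from decision theory. Mutual utility independence forces a utility to be additive or multiplicative (Pollak, 1967; Keeney, 1974). Likewise, separate optimization of independent risks singles out affine and exponential utilities (Loui, 1983; Rabin & Weizsäcker, 2009). These results suggest the shape of the answer, but they constrain preferences between arbitrary lotteries. Here only the risk minimizer is constrained, the competing predictions share one label distribution, and the factors may exchange finitely many bits. The resulting family is also larger. For instance, it contains sums of subset 0/1 losses over disjoint groups, which are neither additive nor multiplicative in the labels.

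Section 2 fixes the definitions, Section 3 proves the characterization, and Section 4 applies it to common losses.

## 2. Preliminaries

We assume $n\ge2$ and identify a set of labels with its index set $A\subseteq\{1,\dots,n\}$. We write $y$ for a true label vector, $h$ for a prediction, $d(y,h)$ for their Hamming distance, and $y_{-j}$ for $y$ without coordinate $j$. We take $0^0=1$.

For a function $F$ on $\{0,1\}^n$ and $t\in[0,1]^n$, we write $F(t)$ for the expectation of $F$ under independent labels with $p(Y_k=1)=t_k$. This polynomial is affine in each $t_k$, and $\partial_k$ denotes its derivative in $t_k$.

### 2.1. Markov boundaries and faithfulness

A Markov boundary of a label set $A$ is a minimal $\mathbf M\subseteq\mathbf X$ such that $\mathbf Y_A\perp\!\!\!\perp\mathbf X\setminus\mathbf M\mid\mathbf M$. The Composition property states that $\mathbf U\perp\!\!\!\perp\mathbf V\mid\mathbf Z$ and $\mathbf U\perp\!\!\!\perp\mathbf W\mid\mathbf Z$ together imply $\mathbf U\perp\!\!\!\perp\mathbf V\cup\mathbf W\mid\mathbf Z$. A distribution is faithful to a directed acyclic graph (DAG) if its conditional independences are exactly the d-separations of the graph. We use two known facts, due respectively to Pearl (1988) and Meek (1995).

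**Theorem 2.1.** *A distribution faithful to a DAG satisfies the Composition property. For a fixed DAG whose variables have finite ranges of size at least two, almost every choice of conditional probability tables gives a faithful distribution.*

### 2.2. Multi-label loss functions

A loss is a real function $L(y,h)$ on $\{0,1\}^n\times\{0,1\}^n$. A Bayes prediction minimizes the risk, that is, the expected loss. The regret $\mathrm{Reg}_L(\mathbf h)$ of a classifier $\mathbf h$ is its risk minus that of a Bayes classifier.

**Definition 2.1.** A loss is *regular* if $L(y,y)=0$, if $L(y,h)>0$ for all $h\ne y$, and if replacing a coordinate $h_k$ by $y_k$ never increases $L(y,h)$.

Given a label $j$ and a prediction $b$ for the other labels, let $(a,b)$ be the prediction with $h_j=a$ and $h_{-j}=b$. We put
$$\Delta_j(y;b)=L(y,(1,b))-L(y,(0,b)).$$

### 2.3. Label factors and multi-class reductions

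Following Gasse et al. (2015), $A$ is a label factor if $\mathbf Y_A$ is independent of the other labels given $\mathbf X$. The minimal nonempty label factors are the ILFs. They form a partition $A_1,\dots,A_r$, and $p(y\mid x)=\prod_s p(y_{A_s}\mid x)$.

**Definition 2.2.** A classifier is a *$K$-class reduction* if it has the form
$$\mathbf h(\mathbf X)=\delta\big(g_1(\mathbf M_1),\dots,g_r(\mathbf M_r)\big),$$
where $\mathbf M_s$ is a Markov boundary of $A_s$, each $g_s$ takes at most $K$ values, and the decoder $\delta$ is arbitrary.

In the procedure of Gasse et al., $g_s$ is the conditional mode of the factor and $\delta$ is concatenation. Definition 2.2 allows much more. The classes need not be label vectors, and all the maps may be tuned jointly to the true distribution.

## 3. Problem analysis

We first describe a family of losses that decompose, and then a local obstruction to decomposition. We finally show that every regular loss either belongs to the family or has the obstruction.

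### 3.1. Sums of products

**Definition 3.1.** A loss is a *sum of products* if there is a partition $\mathcal G$ of the labels into groups such that
$$L(y,h)=L_0(y)+\sum_{G\in\mathcal G}\lambda_G\prod_{k=1}^n f_{Gk}(y_k,h_k),\tag{1}$$
where $\lambda_G\in\mathbb R$, each $f_{Gk}$ takes values in $[0,1]$, and $f_{Gk}$ does not depend on $h_k$ when $k\notin G$.

The groups are attached to the loss and need not be related to the ILFs. The Hamming loss has singleton groups. The subset 0/1 loss, $1-\prod_k\mathbb 1[y_k=h_k]$, has a single group. Given (1) and a label set $A$, define
$$L_A(y_A,h_A)=\sum_{G\in\mathcal G}\lambda_G\prod_{k\in A}f_{Gk}(y_k,h_k).$$

**Theorem 3.1.** *Let $L$ be a sum of products. For every distribution, every partition $\Pi$ into label factors and every classifier $\mathbf h$,*
$$\mathrm{Reg}_L(\mathbf h)\le\sum_{A\in\Pi}\mathrm{Reg}_{L_A}(\mathbf h_A).$$

*Proof of Theorem 3.1.* Fix $x$ and let $E_{GA}(h)=\mathbb E[\prod_{k\in A}f_{Gk}(Y_k,h_k)\mid x]\in[0,1]$. The conditional risk under $L_A$ is $\sum_G\lambda_GE_{GA}(h)$. Up to a constant, the conditional risk under $L$ is $\sum_G\lambda_G\prod_{A\in\Pi}E_{GA}(h)$.

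The quantity $E_{GA}(h)$ depends only on $h_{G\cap A}$, and the sets $G\cap A$ are disjoint. Hence a single prediction $h^\star$ minimizes all the $\lambda_GE_{GA}$ simultaneously, and $h^\star_A$ is Bayes for $L_A$. By telescoping,
$$\lambda_G\Big(\prod_AE_{GA}(h)-\prod_AE_{GA}(h^\star)\Big)=\sum_Aw_{GA}\,\lambda_G\big(E_{GA}(h)-E_{GA}(h^\star)\big)$$
with coefficients $w_{GA}\in[0,1]$. Every term on the right is nonnegative, so $h^\star$ is Bayes for $L$. Bounding $w_{GA}$ by 1, summing over $G$ and averaging over $x$ gives the result. □

Under a sum of products, it is therefore enough to find the ILFs and their Markov boundaries, solve the multi-class problem with cost $L_A$ on each ILF $A$, and concatenate the answers.

### 3.2. Oblique ties

Let $i$ be a label and $J$ a set of one or two other labels. Consider label distributions $p_{t,u}$ under which $Y_i$, $\mathbf Y_J$ and the individual remaining labels are mutually independent. We require that $p(Y_i=1)=t\in(0,1)$, that the law of $\mathbf Y_J$ is an affine function of a parameter $u$ in an open interval, and that the remaining labels have fixed laws, possibly deterministic.

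**Definition 3.2.** A loss has an *oblique tie* at $(i,J)$ if, at some point of such a family, there are exactly two Bayes predictions and their risk difference $D(t,u)$ satisfies $\partial_tD\ne0$ and $\partial_uD\ne0$.

At an oblique tie, the value of $t$ at which the Bayes prediction changes moves with the distribution of another factor.

**Theorem 3.2.** *Suppose $L$ has an oblique tie at $(i,J)$. There is a constant $c>0$ with the following property. Let $K\ge2$, and let $\Pi$ be any partition in which $i$ belongs to a block $A$ and $J$ is contained in another block. Then there is a distribution with two finite-valued features, faithful to a DAG, such that:*

1. *the ILFs are the blocks of $\Pi$;*
2. *the only Markov boundary of $A$ is $\{X_1\}$, and that of every other block is $\{X_2\}$;*
3. *every classifier $\delta(g(X_1),X_2)$ in which $g$ takes at most $K$ values has regret at least $c/K$.*

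*In particular, every $K$-class reduction has regret at least $c/K$.*

*Proof of Theorem 3.2.* By the implicit function theorem, there are an interval $I=[t_0,t_0+\ell]\subset(0,1)$ with $\ell>0$ and a continuous map $u(\tau)$ such that $D(\tau,u(\tau))=0$ on $I$. After shrinking $I$, all other predictions remain strictly worse at these points, and $|\partial_tD|\ge\eta$ there for some $\eta>0$.

Fix $\tau\in I$ and any prediction $h$, and let $e(t)$ be the excess risk of $h$ under $p_{t,u(\tau)}$. The function $e$ is convex and nonnegative, and its slope jumps by at least $\eta$ at $\tau$. So either its right slope at $\tau$ is at least $\eta/2$, or its left slope is at most $-\eta/2$. Therefore
$$e(t)\ge\tfrac\eta2|t-\tau|\quad\text{for all }t\ge\tau,\ \text{ or for all }t\le\tau.\tag{2}$$

Put $N=2K$. For $1\le r\le N$ and $1\le s<N$, let $t_r=t_0+r\ell/N$ and $\tau_s=t_0+(s+\frac12)\ell/N$. Define
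$$p(X_1=r,X_2=s)=\frac1{Z\,(r-s-\frac12)^2},\qquad p(\mathbf Y\mid r,s)=p_{t_r,u(\tau_s)}.$$
Since $\sum_{m\in\mathbb Z}(m-\frac12)^{-2}=\pi^2$, the normalizing constant satisfies $Z\le10N$.

Suppose $g(r)=g(r')$ with $r<r'$. For each $s$ with $r\le s<r'$, the classifier makes the same prediction at $(r,s)$ and $(r',s)$, while $t_r<\tau_s<t_{r'}$. By (2), for some $r''\in\{r,r'\}$ the point $(r'',s)$ contributes at least
$$\frac{\eta\ell}{2NZ\,|r''-s-\frac12|}\ge\frac{\eta\ell}{2NZ\,(r'-r)}$$
to the regret. Summing over these $s$, the pair $\{r,r'\}$ contributes at least $\eta\ell/(2NZ)$.

Pairing the $2K$ values of $X_1$ within the classes of $g$ leaves at most $K$ of them unpaired, so there are at least $K/2$ disjoint pairs. The regret is thus at least
$$\frac K2\cdot\frac{\eta\ell}{2NZ}\ge\frac{\eta\ell}{160K}.$$

It remains to obtain faithfulness. Our distribution factorizes over the DAG with the edge $X_1\to X_2$, edges from $X_1$ to all labels of $A$, edges from $X_2$ to all other labels, and a complete DAG inside each block. There are finitely many classifiers, and the regret of each is continuous in the probability tables. By Theorem 2.1, a small perturbation of the tables gives a faithful distribution that satisfies item 3 with $c=\eta\ell/320$.

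Every path leaving a block passes through the feature parent of that block as a non-collider. Moreover, the labels of a block are adjacent to each other and to that parent. Items 1 and 2 now follow from faithfulness. □

The rate in item 3 cannot be improved when $A=\{i\}$. Rounding $p(Y_i=1\mid x)$ to the midpoint of one of $K$ equal intervals changes every conditional risk by at most $(\max L-\min L)/(2K)$. The resulting classifier has regret at most $(\max L-\min L)/K$.

### 3.3. Loss function characterization

**Lemma 3.3.** *Let $L$ be regular. Suppose that $\mathbf Y_C$ has full support and that the labels outside $C$ are almost surely equal to $b$. Then every Bayes prediction equals $b$ outside $C$.*

*Proof of Lemma 3.3.* Let $h$ differ from $b$ outside $C$. Correcting it there never increases the loss. On the event $\mathbf Y_C=h_C$, which has positive probability, the correction lowers the loss from a positive value to zero. □

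**Definition 3.3.** A loss has *fixed thresholds* if there are $\tau_1,\dots,\tau_n\in(0,1)$ such that, for all $j$ and $b$,
$$\Delta_j(y;b)=(\tau_j-y_j)\,m_j(y_{-j};b),\tag{3}$$
where $m_j(\cdot\,;b)$ is nonnegative and not identically zero.

The polynomial $m_j(t_{-j};b)$ is then positive on the open unit cube.

**Lemma 3.4.** *A regular loss that has no oblique tie with $|J|=1$ has fixed thresholds.*

*Proof of Lemma 3.4.* First, we prove (3) with a threshold that may depend on $b$. Fix $j$ and $b$. At $t_{-j}=b$, the polynomial $\Delta_j(t;b)$ is positive for $t_j=0$ and negative for $t_j=1$. It thus has a unique root $t_j\in(0,1)$, at which $\partial_j\Delta_j<0$. By Lemma 3.3, the Bayes predictions at that point are exactly $(0,b)$ and $(1,b)$.

These facts persist for $t_{-j}$ in a small open box inside the unit cube with corner $b$, and the root is a smooth function on that box. Since there is no oblique tie at $(i,\{j\})$, we have $\partial_i\Delta_j=0$ at the root for every $i\ne j$. So the root is a constant $\tau_j(b)$ on the box. A polynomial that vanishes on an open set is zero, whence
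$$\Delta_j(t;b)=(\tau_j(b)-t_j)\,m_j(t_{-j};b).$$
Taking $y_j=0$ and using regularity gives $m_j(y_{-j};b)\ge0$ and $m_j(b;b)>0$.

Second, we show that $\tau_j(b)$ is unchanged when one coordinate of $b$ is flipped. Rename the labels so that $j=1$ and the flipped coordinate is 2. Make all the other labels deterministic and equal to their values in $b$. For $(t_1,t_2)\in(0,1)^2$, Lemma 3.3 leaves four candidate predictions. By the first part, their risks $R_{vw}(t_1,t_2)$, for $v,w\in\{0,1\}$, satisfy
$$R_{1w}-R_{0w}=(\alpha_w-t_1)\mu_w(t_2),\qquad R_{v1}-R_{v0}=(\beta_v-t_2)\nu_v(t_1).$$
Here $\alpha_w,\beta_v\in(0,1)$, and $\mu_w,\nu_v$ are positive on $(0,1)$. We must show that $\alpha_0=\alpha_1$.

The difference $D=R_{11}-R_{00}$ has two expressions:
$$D=(\alpha_0-t_1)\mu_0(t_2)+(\beta_1-t_2)\nu_1(t_1)=(\beta_0-t_2)\nu_0(t_1)+(\alpha_1-t_1)\mu_1(t_2).$$
Suppose $\alpha_0\ne\alpha_1$. Exchanging the names of the two values of label 2 if necessary, we may assume $\alpha_1<\alpha_0$. Evaluating both expressions at $(\alpha_0,\beta_0)$ then gives $\beta_1<\beta_0$.

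On the rectangle $(\alpha_1,\alpha_0)\times(\beta_1,\beta_0)$, both $R_{10}$ and $R_{01}$ exceed $R_{00}$. For $t_2\in(\beta_1,\beta_0)$ we also have
$$D(\alpha_1,t_2)=(\beta_0-t_2)\nu_0(\alpha_1)>0,\qquad D(\alpha_0,t_2)=(\beta_1-t_2)\nu_1(\alpha_0)<0.$$
Hence $D(\cdot,t_2)$ has a unique root $\zeta(t_2)\in(\alpha_1,\alpha_0)$. At this root, $\partial_1D<0$ and the Bayes predictions are exactly $00$ and $11$. The function $\zeta$ is smooth and tends to $\alpha_0$ as $t_2\to\beta_1$, so it is not constant. Wherever $\zeta'\ne0$ we have $\partial_2D\ne0$. This is an oblique tie, a contradiction. □

So far we have used only independent labels. A single weakly dependent pair imposes a much stronger constraint.

**Lemma 3.5.** *Suppose $L$ has fixed thresholds and no oblique tie with $|J|=2$. Write $z_k=\tau_k-t_k$. Then, for all $j$ and $b$,*
$$m_j(t_{-j};b)=\gamma_j(b)\prod_{k\ne j}\big(1+a_{jk}(b)z_k\big),\tag{4}$$
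*where $\gamma_j(b)>0$ and every factor is nonnegative for $t_k\in[0,1]$.*

*Proof of Lemma 3.5.* Write $m=m_j(\cdot\,;b)$. Let $U$ be the open box of those $t_{-j}\in(0,1)^{n-1}$ with $t_l>\tau_l$ when $b_l=1$ and $t_l<\tau_l$ when $b_l=0$. Take $t_{-j}\in U$ and $t_j=\tau_j$. By (3), changing a coordinate $h_l\ne b_l$ to $b_l$ strictly lowers the risk. The Bayes predictions are therefore exactly $(0,b)$ and $(1,b)$.

Let $i,k$ be distinct labels other than $j$. Give $Y_j$ and $Y_k$ a small covariance $\xi\ne0$ by adding $\xi(-1)^{y_j+y_k}$ to their joint table. The expectation of any function $F$ becomes $F(t)+\xi\,\partial_j\partial_kF(t)$. In particular, the risk difference between $(1,b)$ and $(0,b)$ becomes
$$D=(\tau_j-t_j)\,m-\xi\,\partial_km.$$
It vanishes at $t_j=\tau_j-\xi\,\partial_km/m$. For small $\xi$, the table at this point is positive and all other predictions are still strictly worse. There we have $\partial_jD=-m\ne0$ and
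$$\partial_iD=\frac\xi m\big(\partial_im\,\partial_km-m\,\partial_i\partial_km\big).$$
The law of $(Y_j,Y_k)$ is affine in $u=t_j$, and there is no oblique tie at $(i,\{j,k\})$. So the polynomial in parentheses vanishes on $U$, and hence everywhere.

Thus all mixed second derivatives of $\log m$ vanish on the open cube, and $m$ is a product of positive functions of one variable each. (For $n=2$ this is immediate.) These functions are affine because $m$ is affine in each variable. Normalizing each of them to equal 1 at $t_k=\tau_k$ gives (4). □

**Lemma 3.6.** *A loss that has fixed thresholds and satisfies the conclusion of Lemma 3.5 is a sum of products.*

*Proof of Lemma 3.6.* Fix two labels $i\ne j$ and the predictions for all the others. Switching $h_i$ and $h_j$ from 0 to 1 in either order gives
$$\Delta_j\big|_{h_i=1}-\Delta_j\big|_{h_i=0}=\Delta_i\big|_{h_j=1}-\Delta_i\big|_{h_j=0}.\tag{5}$$
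The right side vanishes at $z_i=0$. By (4), neither $\gamma_j$ nor any $a_{jk}$ with $k\ne i$ depends on $h_i$. Since $i$ is arbitrary, $\gamma_j$ is a constant and $a_{jk}=a_{jk}(h_k)$ depends on $h_k$ only.

Put $\kappa_{jk}=a_{jk}(1)-a_{jk}(0)$. Dividing (5) by $z_iz_j$, we obtain
$$\gamma_j\kappa_{ji}\prod_{k\ne i,j}\big(1+a_{jk}(h_k)z_k\big)=\gamma_i\kappa_{ij}\prod_{k\ne i,j}\big(1+a_{ik}(h_k)z_k\big).$$
Comparing constant and linear coefficients yields
$$\gamma_j\kappa_{ji}=\gamma_i\kappa_{ij},\qquad\text{and}\qquad\kappa_{ij}\ne0\ \Rightarrow\ a_{ik}=a_{jk}\ \text{ for all }k\ne i,j.\tag{6}$$

Write $i\sim j$ if $i=j$ or $\kappa_{ij}\ne0$. This relation is symmetric by (6). It is also transitive, since for distinct labels with $i\sim j\sim k$, (6) gives $\kappa_{ik}=\kappa_{jk}\ne0$. Let $\mathcal G$ be its set of classes. We construct one term $T_G$ for each class.

Suppose $|G|\ge2$. For each label $k$, put $a_{Gk}=a_{jk}$ for any $j\in G\setminus\{k\}$. By (6), the choice of $j$ does not matter. The increment $a_{Gk}(1)-a_{Gk}(0)$ is zero for $k\notin G$, and is a nonzero number $\kappa_k$ for $k\in G$. Again by (6), the ratio $\lambda_G=\gamma_j/\kappa_j$ is the same for all $j\in G$. Define
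$$T_G(y,h)=\lambda_G\prod_{k=1}^n\big(1+a_{Gk}(h_k)(\tau_k-y_k)\big).$$

Suppose $G=\{j\}$. Then all the $a_{jk}$ are constants, and we define
$$T_G(y,h)=\gamma_j\big(\tau_jh_j(1-y_j)+(1-\tau_j)(1-h_j)y_j\big)\prod_{k\ne j}\big(1+a_{jk}(\tau_k-y_k)\big).$$

In both cases, switching $h_j$ from 0 to 1 changes $T_G$ by $\Delta_j$ if $j\in G$, and leaves it unchanged otherwise. Hence $L-\sum_GT_G$ does not depend on $h$. All the one-label factors are nonnegative, and rescaling them into $[0,1]$ gives (1). □

We can now state the main result.

**Theorem 3.7.** *For a regular loss $L$, the following statements are equivalent.*

(a) *$L$ is a sum of products.*

(b) *There are losses $L_A$, one for each label set $A$, such that $\mathrm{Reg}_L(\mathbf h)\le\sum_A\mathrm{Reg}_{L_A}(\mathbf h_A)$ for every distribution and every classifier, the sum being over the ILFs.*

(c) *For every distribution satisfying the Composition property, some Bayes classifier predicts each ILF from a Markov boundary of that ILF alone.*

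(d) *There is an integer $K$ such that some $K$-class reduction is Bayes optimal for each finite-valued, DAG-faithful distribution whose ILFs have at most two labels.*

*If they fail, there is $c>0$ such that, for every $K\ge2$, all $K$-class reductions have regret at least $c/K$ on some distribution as in (d).*

*Proof of Theorem 3.7.* Theorem 3.1 shows that (a) implies (b). Assume (b), and choose on each ILF a Bayes prediction for $L_A$, breaking ties in a fixed order. This prediction is a function of $p(\mathbf Y_A\mid x)$, hence of a Markov boundary of $A$, which gives (c). By Theorem 2.1, (c) implies (d) with $K=4$.

Finally, suppose (a) fails. By Lemmas 3.4 to 3.6, $L$ has an oblique tie at some $(i,J)$. Apply Theorem 3.2 to the partition consisting of $J$ and singletons. This gives the bound $c/K$, so (d) fails. □

**Example.** The monotonicity requirement in Definition 2.1 cannot be dropped. Let $L=1-(-\epsilon)^{d(y,h)}$, where $\epsilon>0$ and $(1+\epsilon)^n\le2$. On a factor $A$ with law $q$, put $v(h)=\sum_yq(y)(-\epsilon)^{d(y,h)}$. Summing one coordinate at a time gives
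$$\sum_{h'}\epsilon^{d(h,h')}v(h')=(1-\epsilon^2)^{|A|}q(h)\ge0.$$
It follows that $\max v>0$ and $v(h)\ge-((1+\epsilon)^{|A|}-1)\max v\ge-\max v$. The product of these functions over the factors is thus maximized factor by factor, and (c) holds. Yet correcting a label lowers the loss when $d=1$ and raises it when $d=2$. This is impossible under (1), where the predictions for the other labels cannot reverse the effect of a correction.

## 4. Applications

This section illustrates the obstruction on a small problem and then examines the losses used in practice. All computations are exact.

### 4.1. Toy problem

Let $L=d+\mathbb 1[d>0]$ be the sum of the unnormalized Hamming loss and the subset 0/1 loss. Take three labels with ILFs $\{1\}$ and $\{2,3\}$. Let $p(Y_1=0)=s>1/2$, so that every Bayes prediction has $h_1=0$. The table gives a law for $(Y_2,Y_3)$ and the resulting risks.

| Value | Probability | Risk of predicting it, minus $(2-s)$ |
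|---|---|---|
| 00 | 0.48 | $0.62-0.48s$ |
| 10 | 0.42 | $0.58-0.42s$ |
| 11 | 0.10 | $1.38-0.10s$ |
| 01 | 0 | $1.42$ |

The Bayes prediction for the second factor is $10$ when $s<2/3$ and $00$ when $s>2/3$. It depends on how predictable an independent label is, although each of the two summands of $L$ decomposes.

This effect cannot be seen when all the labels are independent. Indeed, let $L=\varphi(d)$ with $\varphi$ nondecreasing and nonconstant. Then (3) holds with
$$\tau_j=\tfrac12,\qquad m_j=2\big(\varphi(d')-\varphi(d'-1)\big),\qquad d'=1+d(y_{-j},b).\tag{7}$$
Whenever (3) holds, thresholding each marginal at $\tau_j$ is optimal for conditionally independent labels. Conversely, by Lemma 3.4 and Theorem 3.2, a regular loss must satisfy (3) for binary relevance to be always optimal in that case. The much narrower form (1) is forced as soon as one ILF may contain two labels.

### 4.2. Standard loss functions

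Call a loss symmetric if it is invariant under permutations of the labels. Let $FP$ and $FN$ count the false positives and false negatives, and let $|y|=\sum_ky_k$. Call a partition nontrivial if it has at least two blocks, not all of them singletons.

**Theorem 4.1.** *A symmetric regular loss is a sum of products if and only if it has one of the forms*
$$\rho^{|y|}(\alpha\,FP+\beta\,FN),\qquad\qquad\alpha\,\rho^{|y|}\,\big|1-\theta_0^{FP}\theta_1^{FN}\big|,$$
*where $\alpha,\beta,\rho>0$, and $\theta_0,\theta_1$ lie either both in $[0,1)$ or both in $(1,\infty)$. Every other symmetric regular loss obeys the lower bound of Theorem 3.2 for every nontrivial partition, with a suitable choice of the block $A$.*

*In particular, a regular loss $\varphi(d)$ is a sum of products if and only if it is a positive multiple of $1+\theta+\dots+\theta^{d-1}$ for some $\theta\ge0$.*

*Proof of Theorem 4.1.* Both forms are regular sums of products. Conversely, a sum of products has no oblique tie, by Theorems 3.1 and 3.2, so Lemmas 3.4 to 3.6 apply. The parameters $\tau_j$, $\gamma_j$ and $a_{jk}$ are uniquely determined by $L$. By symmetry they do not depend on $j$ or $k$.

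Put $f(y,h)=1+a(h)(\tau-y)$ for $y,h\in\{0,1\}$. Since $m_j(b;b)>0$, both $f(0,0)$ and $f(1,1)$ are positive, and we set $\rho=f(1,1)/f(0,0)$. If $a(0)=a(1)$, all groups are singletons, and the terms $T_G$ add up to the first form. Otherwise there is a single group, and $L(y,y)=0$ gives
$$L=\lambda\Big(\prod_kf(y_k,h_k)-\prod_kf(y_k,y_k)\Big)=\lambda f(0,0)^n\rho^{|y|}\big(\theta_0^{FP}\theta_1^{FN}-1\big),$$
with $\theta_0=f(0,1)/f(0,0)$ and $\theta_1=f(1,0)/f(1,1)$. A single error has positive loss, so $\theta_0-1$ and $\theta_1-1$ both have the sign of $\lambda$. This is the second form.

Any other symmetric regular loss has an oblique tie. By symmetry, we may place $J$ inside a block of size at least two and $i$ in another block, so Theorem 3.2 applies.

Finally, let $L=\varphi(d)$. Comparing a single false positive at $|y|=0$ and at $|y|=1$ gives $\rho=1$. Comparing it with a single false negative gives $\alpha=\beta$ in the first form, and $\theta_0=\theta_1$ in the second. □

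The subset 0/1 loss is the case $\theta=0$, and the Hamming loss is the case $\theta=1$. For $0\le\theta<1$, the Bayes prediction maximizes $\sum_yp(y\mid x)\theta^{d(y,h)}$. It is therefore the mode of the labels after each has been flipped independently with probability $\theta/(1+\theta)$. The procedure of Gasse et al. (2015) extends to these losses by adding such noise to the labels within each ILF.

By contrast, the following losses fail on every nontrivial partition.

- **The $F_\beta$ and Jaccard losses**, with the usual convention $L(0,0)=0$. At $y=0$, every wrong prediction costs 1, which would force the second form with $\theta_0=0$. For a fixed $y$, all predictions containing a false positive would then cost the same. But for the true label set $\{1\}$, predicting $\{1,2\}$ costs less than predicting $\{2\}$.
- **Combinations of the Hamming and subset 0/1 losses with two positive weights.** The increments of $\varphi$ have the form $a+b,b,b,\dots$ with $a,b>0$, and are not geometric.
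- **The binomial losses** $1-\binom{n-d}k/\binom nk$ of Hüllermeier et al. (2022), for $1<k<n$. The second increment of $\varphi$ is positive and the last is zero, so the increments are not geometric.
- **The relaxed subset losses** $\mathbb 1[d>r]$, for $1\le r\le n-2$. These are not regular, but they have fixed thresholds by (7). The support of $m_j$ is a Hamming sphere that is not a subcube, so $m_j$ is not a product. Lemma 3.5 gives an oblique tie, and Theorem 3.2 applies by symmetry.

## 5. Discussion & Conclusion

We determined the regular losses for which irreducible label factors turn MLC into separate multi-class problems. They are the sums of products, and for them the regret is controlled factor by factor. For every other regular loss, faithfulness, larger class sets and a jointly trained decoder do not restore optimality.

The factorization remains useful for estimating $p(\mathbf Y\mid\mathbf X)$ under any loss. Outside the family (1), however, no summary of fixed finite size can replace the conditional distribution of a factor. This explains why the F-measure procedure of Gasse & Aussem (2016b) combines real-valued parameters before making its decision.

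Two questions remain. The constant $c$ depends on the loss, and we have not determined the exact rate in $K$ when the factors are large. Our proof also relies on each label having a single decision threshold, so multi-valued labels and predictions with abstention would need a further argument.
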